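# Stability of Graph-Time Convolutional Neural Networks: A Short Proof and a Sharper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-time convolutional neural networks (GTCNNs) process time series supported on a graph that is seldom known exactly. Sabbaqi and Isufi bounded the change in their output under a relative perturbation of that graph. We give a short, self-contained proof of this stability theorem. Its filter estimate uses two elementary facts: $a-b$ divides $p(a)-p(b)$, and $E-mI$ annihilates an eigenvector of $E$ with eigenvalue $m$. No expansion of matrix powers, derivative formula, or misalignment lemma is needed. The constant improves from $2C(1+\delta T\sqrt N)$ to $2C(1+2\|U-V\|_F)$, which is independent of the window length $T$. The theorem has to be read as in the work it builds on: to first order in the perturbation, with the usual misalignment $\delta$, and with a nonlinearity that fixes zero. Its printed statement departs from these conventions, and we show by counterexamples that each of them is necessary.

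## 1 Introduction

Measurements on sensor, road, and weather networks are related across both nodes and time. A GTCNN [1] models these relations with filters that are polynomials in a spatial and a temporal shift operator. Because the spatial graph is usually estimated, one needs to know how far an error in it can move the output.

The main theorem of [1] answers this question. Its proof expands every power of the perturbed shift operator, decomposes the input over the product graph, and regroups the resulting sums with the help of an imported lemma. The aim of this paper is to reach the same conclusion without these computations.

### 1.1 Related Works

Earlier work bears on the bound itself and on the way it is proved.

**Stability bounds.** The perturbation model and the integral Lipschitz condition come from Gama, Bruna, and Ribeiro [2]. They obtained the filter bound $2C(1+\delta\sqrt N)\varepsilon+O(\varepsilon^2)$ for time-invariant signals, and [1] adapts their proof to product graphs. Hadou, Kanatsoulis, and Ribeiro [3] obtained the constant of [2], with no temporal factor, for a different, continuous-time architecture. Gao, Prorok, and Isufi [4] gave the constant $2C\sqrt N$ and observed that the filter condition is needed only at the nominal eigenvalues. Recent work such as [5] still uses the bound in the form given in [2].

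**Proof techniques.** We retain two ideas from [2]: separating the error into an aligned and a misaligned part, and propagating a filter bound through the layers by a recursion. Fréchet derivatives of filters are used in [6]. Their description by divided differences is the classical Daleckii–Krein formula [7, Ch. V]. Frobenius-norm estimates for graph filters appear in [8], which builds on work of Wihler. Our contribution is the direct derivation of the filter bound, together with the constant it yields.

### 1.2 Contribution

- **C1)** *Short proof.* We derive the filter bound in three displayed formulas, using only elementary linear algebra. The complete proof of the theorem, including the network step, is Appendix A.
- **C2)** *Sharper bound.* The proof removes the factor $T$ and replaces $\delta\sqrt N$ by the smaller quantity $2\|U-V\|_F$. For undirected graphs, a variant gives an explicit remainder.
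- **C3)** *Precise statement.* The inequality printed in [1] is false if read literally. We give a range in which it holds verbatim and show that none of our three corrections can be omitted.

Section 2 sets up the problem and Section 3 states the stability results. Section 4 examines the printed inequality, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

We first recall the architecture and then specify the statement to be proved. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1 Graph-Time Filters and GTCNNs

Let $S=V\Lambda V^{\mathsf H}$ be an $N\times N$ spatial shift operator with eigenpairs $(\lambda_i,v_i)$. Let $S_T=V_T\Lambda_TV_T^{\mathsf H}$ be a $T\times T$ temporal shift operator. As in [1], $V$ and $V_T$ are unitary. The eigenvalues may be complex or repeated. A graph-time filter and its frequency response are

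$$
H(S)=\sum_{k=0}^{\bar K}\sum_{l=0}^{\tilde K}h_{kl}\,S_T^l\otimes S^k,
\qquad
h(\lambda_T,\lambda)=\sum_{k=0}^{\bar K}\sum_{l=0}^{\tilde K}h_{kl}\,\lambda_T^l\lambda^k. \tag{1}
$$

A GTCNN with $L$ layers and pointwise nonlinearity $\sigma$ computes

$$
x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}H_\ell^{fg}(S)\,x_{\ell-1}^g\Big),
\qquad f=1,\dots,F_\ell,\quad \ell=1,\dots,L. \tag{2}
$$

The hidden layers have $F_\ell=F$ features, and $F_0=F_L=1$. The input is $x=x_0^1\in\mathbb R^{NT}$ and the output is $\Phi(x;S)=x_L^1$.

### 2.2 Problem Motivation

The spatial graph undergoes the relative perturbation

$$
\hat S=S+ES+SE,\qquad E=UMU^{\mathsf H},\qquad \|E\|\le\varepsilon, \tag{3}
$$

where $U$ is unitary and $E$ has eigenpairs $(m_i,u_i)$. For normalized filters with integral Lipschitz constant $C$ and a 1-Lipschitz nonlinearity, Theorem 1 of [1] asserts that

$$
\|\Phi(x;\hat S)-\Phi(x;S)\|\le LF^{L-1}\Delta\,\varepsilon\,\|x\|,
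\qquad \Delta=2C(1+\delta T\sqrt N). \tag{4}
$$

Three points in this statement need correction.

1. The bound holds up to a term $O(\varepsilon^2)$. That term appears in [2] and is discarded during the proof in [1].
2. The misalignment is $\delta=(\|U-V\|+1)^2-1$, as in [2], from which [1] quotes its lemma. In [1] it is printed as $(\|U-V\|^2+1)^2-1$, with an exponent where [2] has the subscript in $\|\cdot\|_2$.
3. The nonlinearity satisfies $\sigma(0)=0$, as ReLU does. The proof in [1] uses this when it bounds the norms of the features.

We adopt these conventions and return to the literal statement in Section 4.

## 3 Stability Analysis

Fix an eigenvalue $\lambda_T$ of $S_T$ and write $p(\lambda)=h(\lambda_T,\lambda)$. By the factor theorem, there is a polynomial $q$ with

$$
p(a)-p(b)=q(a,b)\,(a-b). \tag{5}
$$

The hypotheses on a filter are conditions on $p$ and $q$ over a set $\mathcal I$ of spatial frequencies.

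**Definition 1.** A filter is *integral Lipschitz* on $\mathcal I$ with constant $C>0$ if, for every $\lambda_T$,

$$
|q(a,b)\,(a+b)|\le 2C\qquad\text{for all }a,b\in\mathcal I. \tag{6}
$$

For $a\ne b$, this is the inequality in [1, Def. 1]. For $a=b$, it is the derivative form $|a\,p'(a)|\le C$, which [1] states and uses as well.

**Definition 2.** A filter is *normalized* on $\mathcal I$ if $|p(a)|\le1$ for every $\lambda_T$ and every $a\in\mathcal I$.

**Theorem 1.** *Suppose the filters of the GTCNN (2) are normalized and integral Lipschitz with constant $C$ on a set containing the spectrum of $S$. Let $\sigma$ be 1-Lipschitz with $\sigma(0)=0$. Then, under the perturbation (3),*

$$
\|\Phi(x;\hat S)-\Phi(x;S)\|\le LF^{L-1}\big(\Delta_*\varepsilon+O(\varepsilon^2)\big)\|x\|, \tag{7}
$$

*where, with $\delta=(\|U-V\|+1)^2-1$,*

$$
\Delta_*:=2C\big(1+2\|U-V\|_F\big)\ \le\ 2C(1+\delta\sqrt N)\ \le\ 2C(1+\delta T\sqrt N). \tag{8}
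$$

*For $\varepsilon\le1$, the constant in $O(\varepsilon^2)$ depends only on $S$, $S_T$, and the network. It does not depend on $E$ or $x$.*

*Proof.* See Appendix A. ∎

Theorem 1 contains the stability theorem of [1] and refines it in two ways.

1. The first-order constant does not grow with the window length. Distinct temporal frequencies occupy orthogonal subspaces, so only the worst one matters.
2. The graph size enters that constant only through $\|U-V\|_F$. If only $r$ columns of $U$ differ from those of $V$, then $\Delta_*\le2C(1+4\sqrt r)$ for every $N$.

For undirected graphs the remainder can be made explicit. This refinement is not used in the proof of Theorem 1.

**Proposition 1.** *In Theorem 1, let $S$ and $E$ be real symmetric and let $\varepsilon\le1/2$. Suppose Definitions 1 and 2 hold on the real interval $|\lambda|\le(1+2\varepsilon)\|S\|$, and that $|\partial h/\partial\lambda|\le B$ there for every filter and every $\lambda_T$. Then (7) holds with $O(\varepsilon^2)$ replaced by*

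$$
\big(4C+8B\|S\|\,\|U-V\|_F\big)\varepsilon^2.
$$

*Proof.* See Appendix B. ∎

**Comparison with alternative proofs.** The difficulty in the theorem lies in the filter bound, so we compare the arguments at that step.

*Power expansion [1], [2].* The filter argument in [1] takes sixteen displayed formulas and a lemma from [2] bounding $E-VMV^{\mathsf H}$. It linearizes each $\hat S^k$ and then evaluates geometric sums, in two cases, to recover the expression in (6). Applying (5) to an eigenvector produces that expression at once. The identity $(E-m_iI)u_i=0$ makes the lemma unnecessary.

*Matrix derivatives [6], [7].* The Daleckii–Krein formula can replace the power expansion, but it must then be proved or imported, and the misalignment must still be estimated. Our proof obtains the required instance of that formula in one line, namely (9).

*Bounds without misalignment [4], [8].* The constant $2C\sqrt N$ of [4] does not imply (4) when $\delta$ is small and $N>1$. The estimate in [8] involves an ordinary Lipschitz constant, which $C$ does not control.

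## 4 Limits of the Printed Bound

Write $\eta=\|U-V\|$. By the *printed bound* we mean (4) with no remainder and with $\delta$ replaced by $(\eta^2+1)^2-1$.

**Proposition 2.** *For every $T\ge1$, the following hold.*

1. *Under the hypotheses of Theorem 1, there is an $\varepsilon_0>0$, independent of $E$ and $x$, such that the printed bound holds whenever $\eta\ge1/T$ and $\varepsilon\le\varepsilon_0$.*
2. *There is an instance with $1/(11T)\le\eta\le1/(10T)$ in which the printed bound fails for all small $\varepsilon>0$, by a margin linear in $\varepsilon$.*
3. *Without a remainder, (4) fails for every choice of a finite $\Delta$ depending only on $C$, $N$, $T$, $U$, and $V$.*
4. *Without $\sigma(0)=0$, (4) fails at first order for every finite $\Delta$.*

*Proof.* See Appendix C. ∎

Items 2–4 show that all three corrections in Section 2.2 are needed. Item 2 also shows that the threshold $1/T$ in item 1 is optimal up to a constant factor. In each counterexample, Definitions 1 and 2 hold on a whole interval containing the spectra of both $S$ and $\hat S$. Some restriction on the frequencies is unavoidable, since a nonconstant polynomial is unbounded on the real line.

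## 5 Conclusion

The stability of GTCNNs follows from applying the factor theorem to one spatial eigenvector at a time. This removes the power expansion and the auxiliary lemma from the original proof. It also gives a smaller constant, which shows that the linear dependence on $T$ in [1] arises from the estimates and is not a property of the architecture.

## Appendix A: Proof of Theorem 1

We bound the change in one filter and then pass the bound through the layers.

**Filter.** If $S_Tw=\lambda_Tw$ and $p=h(\lambda_T,\cdot)$, then $H(X)(w\otimes z)=w\otimes p(X)z$ for every $N\times N$ matrix $X$. Hence the unitary matrix $V_T\otimes I$ makes $H(S)$ and $H(\hat S)$ block diagonal, with blocks $p(S)$ and $p(\hat S)$. It follows that $\|H(S)\|\le1$, and that it suffices to bound a single block $D=p(\hat S)-p(S)$.

By (3), $(\hat S-\lambda_iI)v_i=(S+\lambda_iI)Ev_i$. So (5) gives

$$
Dv_i=\big(p(\hat S)-p(\lambda_i)I\big)v_i=q(\hat S,\lambda_i)(S+\lambda_iI)Ev_i=G_iEv_i+O(\varepsilon^2), \tag{9}
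$$

where $G_i=q(S,\lambda_i)(S+\lambda_iI)$. The last step holds because $\|\hat S-S\|\le2\varepsilon\|S\|$, $\|Ev_i\|\le\varepsilon$, and a polynomial is Lipschitz on bounded sets of matrices. The matrix $G_i$ is diagonal in the basis $V$, and (6) says that $\|G_i\|\le2C$.

Since $(E-m_iI)u_i=0$,

$$
G_iEv_i=m_iG_iv_i+G_i(E-m_iI)(v_i-u_i). \tag{10}
$$

View each term on the right as the $i$th column of a matrix. The first term is a multiple of $v_i$ of length at most $2C\varepsilon$. Its matrix therefore has orthogonal columns and operator norm at most $2C\varepsilon$. The second term has length at most $4C\varepsilon\|v_i-u_i\|$. Its matrix therefore has Frobenius norm, and hence operator norm, at most $4C\varepsilon\|U-V\|_F$. Thus

$$
\|D\|=\|DV\|\le2C\varepsilon+4C\varepsilon\|U-V\|_F+O(\varepsilon^2)=\Delta_*\varepsilon+O(\varepsilon^2). \tag{11}
$$

**GTCNN.** Let hats denote quantities computed on $\hat S$. Let $\rho$ be the largest value of $\|\hat H-H\|$ over the filters, and put $\beta=1+\rho$, so that $\|\hat H\|\le\beta$. Set

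$$
a_\ell=\sum_f\|x_\ell^f\|,\qquad d_\ell=\sum_f\|\hat x_\ell^f-x_\ell^f\|.
$$

The map $\sigma$ increases neither distances nor norms, and $\hat H\hat x-Hx=\hat H(\hat x-x)+(\hat H-H)x$. Therefore (2) gives

$$
a_\ell\le F_\ell\,a_{\ell-1},\qquad d_\ell\le F_\ell\,(\beta d_{\ell-1}+\rho\,a_{\ell-1}).
$$

Starting from $a_0=\|x\|$ and $d_0=0$, induction yields

$$
a_\ell\le F_1\cdots F_\ell\,\|x\|,\qquad d_\ell\le \ell\rho\,\beta^{\ell-1}F_1\cdots F_\ell\,\|x\|. \tag{12}
$$

Take $\ell=L$. We have $F_1\cdots F_L=F^{L-1}$. By (11) and $\|U-V\|_F\le2\sqrt N$, we also have $\rho\beta^{L-1}\le\Delta_*\varepsilon+O(\varepsilon^2)$, uniformly in $E$. This proves (7). Finally, (8) follows from $2\|U-V\|_F\le2\|U-V\|\sqrt N\le\delta\sqrt N$. ∎

*Remark.* The proof also covers filters of infinite order. If $p$ is a power series with radius of convergence greater than $\|S\|$, then so is $q(\cdot,\lambda_i)$, and (9) holds for all small $\varepsilon$.

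## Appendix B: Proof of Proposition 1

Keep the notation of Appendix A and put $\mu_i=(1+2m_i)\lambda_i$. All $\lambda_i$, all $\mu_i$, and the spectrum of the symmetric matrix $\hat S$ lie in the stated interval. From (3) and $(E-m_iI)u_i=0$,

$$
(\hat S-\mu_iI)v_i=(S+\lambda_iI)(E-m_iI)(v_i-u_i).
$$

Applying (5) with $b=\mu_i$ gives the exact identity

$$
Dv_i=\big(p(\mu_i)-p(\lambda_i)\big)v_i+q(\hat S,\mu_i)(S+\lambda_iI)(E-m_iI)(v_i-u_i). \tag{13}
$$

The first coefficient vanishes if $\lambda_i=0$. Otherwise, (6) bounds its modulus by $2C|m_i|/|1+m_i|\le2C\varepsilon+4C\varepsilon^2$.

For the second term, (6) gives $\|q(\hat S,\mu_i)(\hat S+\mu_iI)\|\le2C$, and the mean value theorem gives $\|q(\hat S,\mu_i)\|\le B$. The matrices $\hat S+\mu_iI$ and $S+\lambda_iI$ differ by at most $4\varepsilon\|S\|$ in norm. Hence

$$
\|q(\hat S,\mu_i)(S+\lambda_iI)\|\le2C+4B\|S\|\varepsilon.
$$

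Estimating the columns of (13) as we did those of (10), we obtain

$$
\|D\|\le2C\varepsilon+4C\varepsilon^2+2\varepsilon\big(2C+4B\|S\|\varepsilon\big)\|U-V\|_F.
$$

Normalization now gives $\|\hat H\|\le1$ as well. So (12) holds with $\beta=1$, and the claim follows. ∎

## Appendix C: Proof of Proposition 2

**Item 1.** If $T\eta\ge1$, the printed constant exceeds $\Delta_*$ by at least

$$
2C\sqrt N\,\big(2T\eta^2+T\eta^4-2\eta\big)\ge2C\sqrt N/T^3.
$$

This margin is independent of $E$ and absorbs the remainder in (7) for small $\varepsilon$.

In the other items, $h(\lambda_T,\lambda)=p(\lambda)$, so that $H(S)=I_T\otimes p(S)$. We take $V=I$ and $F=1$. In items 2 and 3, $L=1$ and $\sigma$ is ReLU.

**Item 2.** Let $S=\operatorname{diag}(1,2)$ and $p(\lambda)=\lambda-0.3\lambda^2$, which is normalized on $[1,2]$. With $s=a+b\in[2,4]$, we have $q(a,b)(a+b)=s-0.3s^2\in[-0.8,0.8]$. Thus $C=0.4$ is admissible.

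Let $U$ be the rotation by $\theta=1/(10T)$ and let $M=\operatorname{diag}(\varepsilon,-\varepsilon)$. Then $\eta=2\sin(\theta/2)$ lies in the stated range. The eigenvalues of $\hat S$ are $1+2\varepsilon\cos2\theta+O(\varepsilon^2)$ and $2-4\varepsilon\cos2\theta+O(\varepsilon^2)$, which lie in $[1,2]$ for small $\varepsilon$. By (9),

$$
D=\varepsilon\begin{pmatrix}0.8\cos2\theta&0.3\sin2\theta\\0.3\sin2\theta&0.8\cos2\theta\end{pmatrix}+O(\varepsilon^2).
$$

Let $x$ be the all-ones vector. For small $\varepsilon$, both filter outputs are positive, so ReLU leaves them unchanged. As $\varepsilon\to0$, the output distance divided by $\varepsilon\|x\|$ tends to

$$
0.8\cos2\theta+0.3\sin2\theta\ \ge\ 0.8+0.6\theta-1.6\theta^2-0.4\theta^3\ >\ 0.8+0.4\theta.
$$

The printed constant is at most $0.8\big(1+\sqrt2\,T(2\theta^2+\theta^4)\big)<0.8+0.3\theta$.

**Item 3.** Let $p_n(\lambda)=(1-\lambda^2/4)^n$, which is normalized on $[-2,2]$. A similar family is used for filter design in [5]. For $|b|\le|a|\le2$, put $\alpha=1-a^2/4$ and $\gamma=1-b^2/4$. Then

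$$
|q(a,b)(a+b)|=\frac{(a+b)^2}{4}\sum_{r=0}^{n-1}\alpha^r\gamma^{n-1-r}\le4(1-\alpha)\sum_{r=0}^{n-1}\alpha^r\le4,
$$

so $C=2$ is admissible for every $n$. Take

$$
S=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
E=\begin{pmatrix}0&\varepsilon\\\varepsilon&0\end{pmatrix},\qquad
\hat S=\begin{pmatrix}0&\varepsilon\\\varepsilon&1\end{pmatrix},\qquad
x=\mathbf 1_T\otimes\begin{pmatrix}1\\0\end{pmatrix}.
$$

The basis $U$ can be fixed independently of $\varepsilon$, so $\Delta$ depends on neither $\varepsilon$ nor $n$. Fix $\varepsilon\in(0,1)$ with $\Delta\varepsilon<1$. The eigenvalues of $\hat S$ are nonzero and lie in $(-2,2)$, so $p_n(\hat S)\to0$ as $n\to\infty$. The nominal output equals $x$ for every $n$. Hence the output distance tends to $\|x\|$, which exceeds $\Delta\varepsilon\|x\|$.

**Item 4.** Take $N=1$, $L=2$, $S=1$, $E=-\varepsilon$, and $\sigma(z)=z+1$. The response $p(\lambda)=\lambda$ satisfies both definitions on $[-1,1]$ with $C=1$. For $x=0$, the two outputs are $2\cdot\mathbf 1_T$ and $(2-2\varepsilon)\mathbf 1_T$, whereas the right side of (4) is zero. ∎
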